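# Communicating the sum of real sources over a noiseless analog network

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study the communication of the sum of $m$ real sources over a directed acyclic network whose links carry real numbers without noise. The coding functions are continuous, and the worst-case error must be arbitrarily small. For every $m\ge3$ we construct a network whose capacity under such codes is at least $m/9$ times its capacity under linear analog codes, and at least $m/9$ times its zero-error capacity over any finite abelian group. No network allows a factor larger than $m$. The gain comes from a general theorem on networks supplied with a control signal of negligible dimension. Suppose that the network has min-cut $\mu$ and a single stage of bottleneck edges, and that each source can broadcast such a signal. Then the analog capacity is determined within a factor $1+\epsilon$ by sets of at most $4m^2\mu/\epsilon$ bottlenecks, whatever the number of terminals. For arbitrary acyclic networks, the same holds with a control signal computed from all the sources and with sets of at most $4m\mu/\epsilon$ edges at each depth.

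## I. INTRODUCTION

Ahlswede et al. [1] proved that coding at the intermediate nodes lets a source multicast at the min-cut rate, and linear codes suffice for this [2], [3]. For more general demands, linear codes can fall short [4], even by a factor polynomial in the size of the network [5]. These examples combine parts that need fields of different characteristics.

Ramamoorthy [6] studied networks in which every terminal wants the sum of the sources, and proved that connectivity suffices when there are two sources or two terminals. Rai, Dey and Karandikar [7] constructed connected networks $\mathcal S_m$ that are linearly solvable only in characteristics dividing $m-2$. They asked for a necessary and sufficient condition, and singled out the case of real measurements sent as analog values. Later work has concerned finite alphabets. The case of three sources and three terminals was treated in [8], [9]. General solvability is undecidable, by the reduction in [10] and the theorem of Li [11]. Tripathy and Ramamoorthy [12] determined the capacities of several families, which can be far below the min-cut.

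Linear network codes over $\mathbb R$ and $\mathbb C$ were considered in [13]. Over $\mathbb R$ there is no second characteristic to exploit. Moreover, a smooth code with zero error can be replaced by its derivative, an idea that goes back to Abelson [14]. Continuous maps are more flexible, as the superposition theorems of Kolmogorov [15] and Ostrand [16] show, and we borrow their device of shifted grids. A related phenomenon, which also guided our construction, is that a low-dimensional function on a ball can have only fibers that are close to low-dimensional complexes [17].

This paper treats noiseless real links, continuous coding functions and arbitrarily small distortion. It has two main results.

The first is a condition for a rate to be achievable that is necessary and sufficient up to a factor $1+\epsilon$ (Theorem 3). It assumes that a control signal of negligible dimension is available to all nodes. One keeps the capacity constraint on a few edges and removes it from all the others, and the worst such relaxation gives the capacity. For networks with a single stage of bottlenecks, which include $\mathcal S_m$ and the networks of [12], the sources can generate the control separately. The number of edges to be kept then depends only on $m$, $\epsilon$ and the min-cut. For other networks the control must be computed centrally, and the bound applies to each depth.

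The second result concerns ordinary networks, with no external control. Nonlinear analog codes can beat all linear analog codes, and all zero-error codes over finite groups, by a factor proportional to $m$ (Theorem 5). This order of growth is the largest possible.

Section II describes the model. Section III contains the results and their proofs. Section IV discusses their limitations.

## II. SYSTEM MODEL

A network $\mathcal N$ is a finite directed acyclic graph with edge set $E$, in which parallel edges are allowed. It has sources $s_1,\dots,s_m$, which have no incoming edges, and any number of terminals. Every node is reachable from some source. The *min-cut* $\mu$ is the smallest number of edges whose deletion separates some source from some terminal. We assume $\mu\ge1$. The *depth* of an edge is the length of the longest path ending at its tail.

In a $(k,n)$ *analog code*, source $s_i$ has a message $X_i\in[0,1]^k$. Each edge carries a vector in $\mathbb R^n$, which is a continuous function of the data at its tail. Each terminal applies a continuous function to its data to estimate
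$$\sigma=X_1+\dots+X_m .$$
The *distortion* is the largest error in any coordinate, over all terminals and all messages. Norms are maximum norms unless stated otherwise.

The pair $(k,n)$ is *feasible* if there are $(k,n)$ codes of arbitrarily small distortion. The analog capacity $C_{\rm an}$ is the supremum of $k/n$ over feasible pairs. Restricting all functions to be affine gives $C_{\rm lin}$. No bound is placed on their coefficients. For a nontrivial finite abelian group $G$, we write $C_G$ for the usual zero-error capacity, with messages in $G^k$, edge symbols in $G^n$ and arbitrary coding functions.

A $(k,n,q)$ code *with central control* has in addition a continuous function $c(X_1,\dots,X_m)\in\mathbb R^q$ whose value is given to every node. This resembles the super-source studied in [18]. The code has *source control* if
$$c=(c_1(X_1),\dots,c_m(X_m)).$$
The capacities $C_{\rm cen}$ and $C_{\rm src}$ are the suprema of the rates $r$ such that, for every $\eta>0$, some triple with $k\ge rn$ and $q\le\eta n$ is feasible with the respective kind of control.

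A *single-stage network* is specified by a set $E$ of *bottleneck edges*. The tail of $e\in E$ observes the messages $X_i$ for $i$ in a nonempty set $A_e$, and terminal $t$ observes a set $E_t\subseteq E$. To draw it as a graph, join the sources to the tails by sufficiently many parallel edges, and join the heads to the terminals. These auxiliary links are not counted in $E$. A direct edge from a source to a terminal is a bottleneck with $|A_e|=1$.

For example, $\mathcal S_m$ has bottlenecks $e_1,\dots,e_{m-1}$ with $A_{e_i}=\{i,m\}$. Its terminal $t_m$ observes all of these. For $i<m$, its terminal $t_i$ observes $e_i$ and has a direct edge from each source other than $s_i$ and $s_m$.

For $L\subseteq E$, the *relaxation* $\mathcal N_L$ is the network in which the edges outside $L$ may carry real vectors of any finite length.

## III. RESULTS

We first check that the model has meaningful converse bounds. Continuity enforces the min-cut bound, and the networks of [7] remain obstructions.

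*Proposition 1:* If deleting $L$ separates a source from a terminal, then $C_{\rm cen}(\mathcal N_L)\le|L|$. Every network satisfies
$$\mu/m\le C_{\rm lin}\le C_{\rm an}\le C_{\rm src}\le C_{\rm cen}\le\mu,\qquad C_G\ge\mu/m. \tag{1}$$
For $m\ge3$, we have $C_{\rm src}(\mathcal S_m)\le(m-1)/m$.

**Proof:** Let $L$ separate $s_i$ from $t$, and fix the other messages. The output of $t$ is determined by the control and the signals on $L$. Together these form a continuous map from $[0,1]^k$ to $\mathbb R^{q+|L|n}$. If $k>q+|L|n$, the Borsuk–Ulam theorem gives two opposite points on the boundary of the cube with the same image. They are at distance $1$, so the distortion is at least $1/2$. This proves the first claim and the bound $C_{\rm cen}\le\mu$. The lower bounds $\mu/m$ follow by multicasting the $m$ messages in turn [1], [3].

For $\mathcal S_m$, suppose that $mk>q+(m-1)n$ and that the distortion is $\delta$. There are opposite boundary points $x,x'$ of $[0,1]^{mk}$ with the same control and the same signals on $e_1,\dots,e_{m-1}$. Put $d=x-x'$. Terminal $t_m$ gives $\|\sum_i d_i\|\le2\delta$.

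For $i<m$, replacing $x_i,x_m$ by $x_i',x_m'$ changes neither the source control nor any signal seen by $t_i$. So $\|d_i+d_m\|\le2\delta$. It follows that $(m-2)\|d_m\|\le2m\delta$, and hence $1=\|d\|\le8\delta$. □

A quantizer describes a vector of any length by one integer, but it is discontinuous on the walls of its cells. We make it continuous by fading it out near the walls. The next lemma says that, with generic shifts, only a few edges can have all their quantizers faded at once.

*Lemma 2:* Let $Z_e:[0,1]^D\times[0,1]^q\to\mathbb R^{p_e}$ be finitely many Lipschitz maps. Let $s>q$ be an integer and let $\kappa>0$. There are continuous maps
$$P_e:\mathbb R^{p_e}\to\mathbb R^{2s},\qquad R_e:\mathbb R^{2s}\to\mathbb R^{p_e},\qquad w_e:[0,1]^D\to[0,1]$$
such that $\hat Z_e=R_e\circ P_e\circ Z_e$ is Lipschitz and the following hold.

1. If $w_e(x)<1$, then $\|\hat Z_e(x,c)-Z_e(x,c)\|\le\kappa$ for every $c$.
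2. For each $x$, at most $D/(s-q)$ of the weights $w_e(x)$ are positive.

**Proof:** For $\xi\in[0,\kappa]$, the hyperplanes on which some coordinate lies in $\xi+\kappa\mathbb Z$ cut $\mathbb R^p$ into open cubes. Number the cubes by distinct positive integers. Let $d_\xi(z)$ be the distance from $z$ to the union of the hyperplanes. For $z$ in a cube, let $\ell_\xi(z)$ be the number of the cube and $Q_\xi(z)$ its center. The products $d_\xi\ell_\xi$ and $d_\xi Q_\xi$, taken to be zero on the hyperplanes, are Lipschitz on bounded sets.

Given shifts $\xi_{e,1},\dots,\xi_{e,s}$, write $d_i,\ell_i,Q_i$ for the corresponding functions. For a number $\gamma>0$ to be chosen, put
$$P_e(z)=\big(d_i(z),\,d_i(z)\ell_i(z)\big)_{i=1}^s,\qquad R_e(P_e(z))=\frac{\sum_i d_i(z)Q_i(z)}{\max\{\gamma,\sum_i d_i(z)\}}. \tag{2}$$
On the range of $Z_e$, the pair $(d_i,d_i\ell_i)$ lies on finitely many rays in $\mathbb R^2$, and $d_iQ_i$ is linear on each ray. By the Tietze extension theorem, some continuous $R_e$ satisfies (2) on this range. The map $\hat Z_e$ is then Lipschitz.

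Define the continuous function
$$u_e(x)=\min_c\sum_{i=1}^s d_{\xi_{e,i}}(Z_e(x,c)),$$
and let $b=\lfloor D/(s-q)\rfloor+1$. Suppose that $u_e(x)=0$ for $b$ indices $e$. Then there are points $c_e$ such that each of their $bs$ shifts $\xi_{e,i}$ equals a coordinate of $Z_e(x,c_e)$ modulo $\kappa$. The vector of these shifts therefore lies in one of countably many Lipschitz images of a cube of dimension $D+bq<bs$. These images have measure zero. We choose the shifts to avoid them, for every set of $b$ indices.

The $b$th smallest of the numbers $u_e(x)$ is now positive for all $x$. By compactness it exceeds $2\gamma$ for some $\gamma>0$. If there are fewer than $b$ indices, take any $\gamma>0$. Put
$$w_e=\min\{1,\max\{0,\,2-u_e/\gamma\}\}.$$
A positive weight requires $u_e<2\gamma$, which proves the second claim. If $w_e(x)<1$, then $u_e(x)>\gamma$. In that case (2) is a convex combination of centers of cubes containing $Z_e(x,c)$, which proves the first claim. □

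We can now state the condition for communicating the sum.

*Theorem 3:* Let $0<\epsilon<1$, and consider either of the following settings.

(a) $\mathcal N$ is a single-stage network, $C=C_{\rm src}$, and $L\subseteq E$ is called admissible if $|L|\le4m^2\mu/\epsilon$.

(b) $\mathcal N$ is any network, $C=C_{\rm cen}$, and $L\subseteq E$ is called admissible if it has at most $4m\mu/\epsilon$ edges of each depth.

Then
$$C(\mathcal N)\ \le\ \min_{L\text{ admissible}}C(\mathcal N_L)\ \le\ (1+\epsilon)\,C(\mathcal N).$$

**Proof:** The first inequality holds because a code for $\mathcal N$ is a code for $\mathcal N_L$. For the second, fix a positive rational $r$ below the minimum. A minimum cut is admissible, so $r<\mu$ by Proposition 1. We show that $C(\mathcal N)\ge r/(1+\epsilon)$.

Each edge will try to pass on everything that its tail knows, using Lemma 2. The control will announce an admissible set $L$ containing the edges that fail, and those edges will run the code for $\mathcal N_L$. Since $L$ changes with the messages, we must also switch between codes continuously.

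*Parameters.* Let $\Lambda$ be the number of admissible sets, and let $0<\eta\le\epsilon/(24\Lambda)$. By repeating codes, dropping message coordinates and padding the control, we find one triple $(k_0,n_0,q_0)$ that is feasible for every admissible $\mathcal N_L$, with $k_0=rn_0$ and $q_0\le\eta n_0$. For a large integer $J$, put
$$k=Jk_0,\qquad s=\lfloor\epsilon Jn_0/3\rfloor,\qquad n=Jn_0+2s+m|E|k_0,\qquad q=m|E|+J\Lambda q_0.$$
We take $J$ so large that
$$n\le(1+\epsilon)Jn_0,\qquad q\le2\Lambda\eta n,\qquad s-q\ge\frac{\epsilon Jn_0}{4},\qquad \lfloor s/m\rfloor\ge\frac{\epsilon Jn_0}{4m}. \tag{3}$$
As $\eta$ is arbitrarily small, it suffices to show that $(k,n,q)$ is feasible. Split each message into $J$ blocks $X_i^{(j)}\in[0,1]^{k_0}$, and fix $\delta>0$.

*Codes for the relaxations.* For each admissible $L$, choose a $(k_0,n_0,q_0)$ code for $\mathcal N_L$ with distortion at most $\delta$. Rescale its control to take values in $[0,1]^{q_0}$.

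Call a message $X_i$ *available* at a node $v$ if a path with no edge in $L$ leads from $s_i$ to $v$. Call the signal on $g\in L$ available at $v$ if such a path, possibly empty, leads from the head of $g$ to $v$. By composing the functions on the edges outside $L$, we write the signal on each $e\in L$ as a continuous function $\phi_{L,e}$ of the control and the data available at its tail. The decoders have the same form.

All these functions are uniformly continuous on boxes whose interiors contain the values that occur. By induction along the acyclic order, small errors in the functions and their arguments cause small errors in the outputs. We may therefore replace the $\phi_{L,e}$ by bounded Lipschitz functions and fix $\kappa>0$ with the following property. The distortion is at most $2\delta$ even if every argument other than the control is read with an error of at most $|E|\kappa$.

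*Switching.* The new control specifies a weight $w_e\in[0,1]$ for each $e\in E$, to be defined below. It also contains the control $c_{L,j}$ that the code for $\mathcal N_L$ produces on block $j$, for every admissible $L$ and every $j$. Put
$$\theta_j=\frac{j-1/2}{J},\qquad L_j=\{e:w_e>\theta_j\},\qquad \tau_j=\min\Big\{1,\ 2J\min_{e\in E}|w_e-\theta_j|\Big\}.$$
We have $\tau_j<1$ only if some weight lies in the interval $((j-1)/J,\,j/J)$. So at most $|E|$ blocks have $\tau_j<1$. For each source define
$$F_i=\Big(\sum_{j=1}^J j^{\,b}(1-\tau_j)X_i^{(j)}\Big)_{b=0}^{|E|-1}\in\mathbb R^{|E|k_0}.$$
Since Vandermonde matrices are invertible, $F_i$ and the weights determine $X_i^{(j)}$ for every block with $\tau_j<1$.

*Edge signals.* Each node keeps a real vector, called its *record*. Write $Z_e$ for the record at the tail of $e$. The edge $e$ carries three parts:

- a main signal $Y_e=(Y_e^{(1)},\dots,Y_e^{(J)})$ of length $Jn_0$;
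- at most $2s$ numbers from Lemma 2, from which its head forms an estimate $\hat Z_e$ of $Z_e$;
- the vectors $F_i$ of all sources upstream of $e$.

The total length is at most $n$.

In setting (b), the record of a source is its message. The record of any other node is the list of pairs $(Y_e,\hat Z_e)$ over its incoming edges. In setting (a), $Z_e=(X_i)_{i\in A_e}$, and the record of terminal $t$ is $(Y_e,\hat Z_e)_{e\in E_t}$.

For each admissible $L$ and each datum available at $v$, fix a path that witnesses its availability. Following this path identifies a position in the record of $v$, from which $v$ reads that datum for block $j$. If $L_j$ is admissible and contains $e$, put
$$Y_e^{(j)}=\tau_j\,\phi_{L_j,e}\big(c_{L_j,j},\ \text{the data for block } j \text{ read from } Z_e\big).$$
Otherwise put $Y_e^{(j)}=0$. The set $L_j$ changes only across the hyperplanes $w_g=\theta_j$, on which $\tau_j$ vanishes. Hence $Y_e$ is a Lipschitz function of the control and $Z_e$.

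*Weights in setting (a).* For each source $i$, apply Lemma 2 to one copy of $X_i$ for each edge with $i\in A_e$. Use $D=k$, no parameter $c$, and $\lfloor s/m\rfloor$ quantizers. This gives estimates of $X_i$, which together form $\hat Z_e$, and weights $w_{e,i}(X_i)$. By (3), at most $k/\lfloor s/m\rfloor\le4m\mu/\epsilon$ of these weights are positive for each $i$.

Source $i$ broadcasts these weights and its own parts of the $c_{L,j}$. Every node then computes $w_e=\max_{i\in A_e}w_{e,i}$. This is source control of length at most $q$.

*Weights in setting (b).* Here the records depend on the control, so we first treat the whole control $c\in[0,1]^q$ as a free parameter. Proceed by increasing depth. Once the edges of smaller depth have been treated, the records $Z_e$ at the current depth are Lipschitz functions of the messages $x\in[0,1]^{mk}$ and of $c$.

Apply Lemma 2 to them with $D=mk$. It gives Lipschitz estimates $\hat Z_e$ and weights $w_e(x)$. By (3), at most $mk/(s-q)\le4m\mu/\epsilon$ weights at this depth are positive. The weights depend on $x$ alone, so there is no circularity in using them in the actual control.

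*Decoding.* In both settings $\{e:w_e>0\}$ is admissible, and so is every $L_j$. An edge outside $L_j$ has $w_e<1$, and therefore passes on its record with error at most $\kappa$. Every datum available in $\mathcal N_{L_j}$ is thus read with error at most $|E|\kappa$.

If $\tau_j=1$, a terminal obtains the sum for block $j$ within $2\delta$ from the decoder for $\mathcal N_{L_j}$. If $\tau_j<1$, it obtains the sum exactly from $F_1,\dots,F_m$, all of which reach it because $\mu\ge1$.

It remains to make this decoder continuous. Let $\Phi(x)$ be everything that the terminal receives, including the control. If $\Phi(x)=\Phi(x')$, then $\|\sigma(x)-\sigma(x')\|\le4\delta$. By compactness there is $\beta>0$ such that $\|\Phi(x)-\Phi(x')\|<\beta$ implies $\|\sigma(x)-\sigma(x')\|\le5\delta$. Cover the range of $\Phi$ by finitely many open balls of radius $\beta$ with centers $\Phi(x_\nu)$, and average the values $\sigma(x_\nu)$ with a subordinate partition of unity. The resulting decoder is continuous and has distortion at most $5\delta$. □

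For single-stage networks, Theorem 3 leaves only finitely many obstructions.

*Corollary 4:* Fix $m$, $\mu$, $\epsilon\in(0,1)$ and $r>0$. There is a finite list of types of relaxations with the following property, for all single-stage networks $\mathcal N$ with $m$ sources and min-cut $\mu$. If some admissible relaxation has a type on the list, then $C_{\rm src}(\mathcal N)<r$. Otherwise $C_{\rm src}(\mathcal N)\ge r/(1+\epsilon)$. Given the list, this condition can be tested in time polynomial in the size of $\mathcal N$.

**Proof:** Number the edges of $L$. Define the type of $\mathcal N_L$ to be the sequence $(A_e)_{e\in L}$ together with the set of pairs
$$\Big(E_t\cap L,\ \bigcup_{e\in E_t\setminus L}A_e\Big),$$
where $t$ ranges over the terminals. The edges outside $L$ may forward all that they observe, and then terminals with the same pair may use the same decoder. So the type determines $C_{\rm src}(\mathcal N_L)$. There are finitely many types with $|L|\le4m^2\mu/\epsilon$. List those of capacity below $r$, and apply Theorem 3(a). The test examines the polynomially many admissible sets. □

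We next construct networks in which all admissible relaxations are easy, while linear and digital codes do poorly. As in [12], we place bottlenecks at the vertices of a graph and terminals at its vertices and edges. Here, however, a fixed set of sources is reused throughout a graph of large girth.

Fix integers $a\ge2$ and $g\ge1$. We need a finite graph $\Gamma$ with no cycle of length at most $g$, whose vertices $h$ are labeled by $a$-subsets $A_h$ of $\{1,\dots,2a-1\}$. We require that $h$ has exactly $a$ neighbors, one for each $l\in A_h$, and that the neighbor $h'$ belonging to $l$ satisfies
$$A_h\cap A_{h'}=\{l\},\qquad A_h\cup A_{h'}=\{1,\dots,2a-1\}. \tag{4}$$

Such a graph is obtained by a standard device [19]. Take the ball of radius $g$ in the $(2a-1)$-regular tree, with its edges properly colored by $1,\dots,2a-1$. Let $\pi_l$ be the involution that swaps the ends of every edge of color $l$ and fixes the other vertices. A nonempty product of at most $g$ of these involutions, with no two consecutive factors equal, moves the center of the ball.

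The vertices of $\Gamma$ are the pairs $(A,\pi)$, where $A$ is an $a$-subset and $\pi$ lies in the group generated by the $\pi_l$. For $l\in A$, join $(A,\pi)$ to $(A^c\cup\{l\},\pi\pi_l)$. Consecutive edges of a cycle have different values of $l$, so every cycle is longer than $g$.

For a positive integer $M$, define a single-stage network $\mathcal G$ with $2a-1$ sources as follows.

- Each vertex $h$ has $M$ bottlenecks, all observing the sources in $A_h$.
- Each vertex $h$ has a terminal $t_h$. It observes these bottlenecks and has $M$ direct edges from each source outside $A_h$.
- Each edge $hh'$ of $\Gamma$ has a terminal $t_{hh'}$, which observes the bottlenecks of $h$ and of $h'$.

The min-cut of $\mathcal G$ is $M$.

Finally, we build the control into the network. Draw $\mathcal G$ as a graph, with $M$ parallel edges from each source to each tail that observes it. For each $i$, add a node $z_i$, one edge from $s_i$ to $z_i$, and edges from $z_i$ to every terminal and to the tail of every bottleneck. Call this ordinary network $\mathcal G^*$.

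*Theorem 5:* Let $m\ge3$, $a=\lceil m/2\rceil$, $M\ge1$ and $0<\epsilon<1$. There is a network with $m$ sources such that
$$C_{\rm an}\ge\frac{M}{2(1+\epsilon)},\qquad C_{\rm lin}\le1+\frac{2M}{a},\qquad C_G\le1+\frac{2M}{a}$$
for every nontrivial finite abelian group $G$.

**Proof:** Take $\mathcal G^*$ with $g\ge4m^2/\epsilon$. If $m$ is even, add one more source, joined to each terminal by $M$ edges. It can send its message directly at the rates in question, and the upper bounds follow by fixing its message to zero. So we may assume $m=2a-1$.

Write $\sigma_h=\sum_{i\in A_h}X_i$. For an edge $hh'$ with common source $l$, equation (4) gives
$$X_l=\sigma_h+\sigma_{h'}-\sigma. \tag{5}$$

*Analog codes.* Let $L$ be admissible for $\mathcal G$ in the sense of Theorem 3(a). Call a vertex *tight* if all its $M$ bottlenecks are in $L$. There are at most $|L|/M\le g$ tight vertices, so they induce a forest in $\Gamma$. Choose a root in each tree.

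We give an exact $(M,2)$ code for $\mathcal G_L$. A vertex that is not tight forwards all the messages that it observes. A tight vertex $h$ has room for $2M$ numbers. It sends $\sigma_h$ and, unless it is a root, the message that it shares with its parent. The direct edges forward their messages. Each $t_h$ then has the sum, and so does each $t_{hh'}$ by (5).

Theorem 3(a) now gives $C_{\rm src}(\mathcal G)\ge M/(2(1+\epsilon))$. The codes that approach this rate may be taken with $q\le n$ and $k\le Mn$. They can then be run on $\mathcal G^*$, with the control passing through the nodes $z_i$. This proves the first inequality.

For the upper bounds, consider a $(k,n)$ code on $\mathcal G^*$. Let $W_i$ be the signal from $s_i$ to $z_i$, and put $W=(W_1,\dots,W_m)$. Let $Y_h$ be the $Mn$ symbols on the bottlenecks of $h$. They depend only on $W$ and the messages in $A_h$.

*Finite alphabets.* Let the messages be independent and uniform, and take logarithms to base $|G|$. The messages remain independent given $W$, and $H(X_l\mid W)\ge k-n$.

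In the decoder of $t_h$, we may replace the messages outside $A_h$ by fixed values consistent with $W$. So $(Y_h,W)$ determines $\sigma_h$. By (5), $(Y_h,Y_{h'},W)$ determines $X_l$. By (4), $Y_h$ and $Y_{h'}$ are independent given $(X_l,W)$. With $\lambda_{h,l}=I(X_l;Y_h\mid W)$, we therefore have
$$k-n\le I(X_l;Y_h,Y_{h'}\mid W)\le\lambda_{h,l}+\lambda_{h',l}. \tag{6}$$
The conditional independence of the messages also gives
$$\sum_{l\in A_h}\lambda_{h,l}\le H(Y_h\mid W)\le Mn. \tag{7}$$
Sum (6) over the edges of the $a$-regular graph $\Gamma$. Each pair $(h,l)$ occurs once, so (7) yields $a(k-n)/2\le Mn$. This is the bound on $C_G$.

*Linear codes.* A linear code of small distortion may have very large coefficients, so it need not be close to an exact solution. We replace mutual informations by traces of orthogonal projections, known in statistics as leverages. In this part, norms of vectors are Euclidean.

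Take an affine code of distortion at most $\delta$, where $0<\delta<1$, and pass to the linear parts of its functions. At each terminal, every row of the error matrix has absolute sum at most $2\delta$. The error matrix therefore has Frobenius norm at most $2\delta\sqrt k$.

Restrict $X_l$ to $K_l=\ker W_l$, which has dimension at least $k-n$. Then $W=0$. Identify linear functionals on $\bigoplus_lK_l$ with vectors of that space. The coordinates of $Y_h$ span a subspace $V_h\subseteq\bigoplus_{l\in A_h}K_l$ of dimension at most $Mn$.

Let $T_{h,l}$ be the diagonal block on $K_l$ of the orthogonal projection onto $V_h$. Its eigenvalues lie in $[0,1]$. With $\lambda_{h,l}=\operatorname{tr}T_{h,l}$, we have
$$\sum_{l\in A_h}\lambda_{h,l}=\dim V_h\le Mn. \tag{8}$$

Fix an edge $hh'$ with common source $l$. Combine the decoders of $t_h$, $t_{h'}$ and $t_{hh'}$ as in (5), setting their direct inputs to zero. This gives a linear estimate of $X_l$ from $(Y_h,Y_{h'})$ whose error matrix has Frobenius norm at most $6\delta\sqrt k$. Hence, for each $u$ in an orthonormal basis of $K_l$, there are $f\in V_h$ and $f'\in V_{h'}$ such that the errors $\rho_u=\|u-f-f'\|$ satisfy
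$$\sum_u\rho_u^2\le36\delta^2k.$$

Let $f_l$ and $f_l'$ be the components of $f$ and $f'$ in $K_l$. By (4), both $u$ and $f'$ vanish on the blocks indexed by $A_h\setminus\{l\}$. So $\|f-f_l\|\le\rho_u$, and
$$\langle f_l,(I-T_{h,l})f_l\rangle=\operatorname{dist}(f_l,V_h)^2\le\rho_u^2.$$
Let $U$ be the span of the eigenvectors of $T_{h,l}$ with eigenvalue at least $1-\delta$. The last inequality shows that $f_l$ is within $\rho_u/\sqrt\delta$ of $U$. Define $U'$ in the same way from $T_{h',l}$, so that $f'_l$ is within $\rho_u/\sqrt\delta$ of $U'$. Since $\|u-f_l-f_l'\|\le\rho_u$, the vector $u$ is within $3\rho_u/\sqrt\delta$ of $U+U'$.

The squared distances of an orthonormal basis from a subspace add up to its codimension. Thus $U+U'$ has codimension at most $324\delta k$ in $K_l$, and
$$\lambda_{h,l}+\lambda_{h',l}\ge(1-\delta)(\dim U+\dim U')\ge(1-\delta)(k-n-324\delta k).$$
Summing over the edges of $\Gamma$ and using (8), we obtain
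$$(1-324\delta)\frac kn\le1+\frac{2M}{a(1-\delta)}.$$
Letting $\delta\to0$ proves the bound on $C_{\rm lin}$. The estimate is uniform in the block length. □

*Corollary 6:* In every network with $m$ sources, the ratios $C_{\rm an}/C_{\rm lin}$ and $C_{\rm an}/C_G$ are at most $m$. For every $m\ge3$ there is a network with $m$ sources in which both ratios are at least $m/9$, for every nontrivial finite abelian group $G$.

**Proof:** The first claim follows from (1). For the second, take $\epsilon=1/20$ and $M=20a$ in Theorem 5. Then $C_{\rm an}\ge9.5a\ge4.75m$, while $C_{\rm lin}$ and $C_G$ are at most $41$. □

The same networks show that Theorem 3(a) has no counterpart for linear codes or for finite alphabets. Every admissible relaxation of $\mathcal G$ has an exact code of rate $M/2$ that uses only addition and subtraction. Yet on $\mathcal G$ itself, such codes have rate at most $1+2M/a$, even with source control.

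## IV. DISCUSSION

With noiseless links and arbitrarily small distortion, the analog problem differs both from linear coding in characteristic zero and from coding over large finite fields. The difference can be a factor of order $m$. When a negligible control signal is available, the capacity is determined within $1+\epsilon$ by the relaxations in Theorem 3.

The gain requires precision that grows as the distortion falls. Suppose that $(k,n)$ codes with distortion tending to zero have a common Lipschitz constant. After subtracting constants, the edge signals converge along a subsequence, as functions of the messages. In the limit, the increment of each edge signal is bounded by a constant times the increment of the data at its tail. The same holds for the sum at each terminal. At a common point of differentiability, which exists by Rademacher's theorem, the derivatives form an exact linear code. Our results therefore make no claim about codes of bounded sensitivity or about links with a fixed noise level.

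Several questions remain open. We have no procedure for computing the list in Corollary 4, and no corresponding condition for networks without control. We do not know whether the bound per depth in Theorem 3(b) can be replaced by a bound on $|L|$. Proposition 1 shows that $C_{\rm src}$ can be below the min-cut, but we do not know this for $C_{\rm cen}$. It would also be of interest to know whether continuous codes with exactly zero distortion can beat linear codes in a sum-network.
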